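\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\WD}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}

\begin{document}

\title[Radial interpolation by deep ReLU networks]{Optimal radial interpolation by deep ReLU networks\\
{\Small Weight decay, symmetry learning and reduction to one dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how ReLU networks with several hidden layers of unrestricted width interpolate radially symmetric data when weight decay is minimized. For the labels $1$ on a ball of radius $\eps$ and $0$ outside the unit ball, we compute the minimum exactly, in every dimension and for every number $L\geq3$ of hidden layers ($L\geq2$ if $\eps=0$). The minimizer is unique. For arbitrary radial data, linear interpolation in the radius minimizes the path norm exactly and weight decay up to a factor $2^{2/(L+1)}$.

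We also prove that weight decay makes deep networks learn the symmetry of the data, although the problem is not convex. For arbitrary labels on an annulus in any sufficiently large dimension, the problem reduces to a one-dimensional one up to a single layer, and all minimizers become radial as the depth grows.
\end{abstract}

\maketitle

\section{Introduction}

An overparametrized network can fit its data in many ways, and a regularizer decides what it predicts elsewhere. The most common choice is weight decay, the sum of the squared weights. With one hidden layer, weight decay is a convex functional of the represented function, and its minimizers can sometimes be computed. Wojtowytsch \cite{Woj} found the radial minimizer in odd dimension $d$ for a bump which equals $1$ at the origin and vanishes outside the unit ball. That article asks whether regularization leads networks to learn symmetries, and describes deeper networks as beyond its method. With a second hidden layer, convexity is lost. Averaging a minimizer over rotations need not produce another one, so even the existence of a symmetric minimizer is unclear.

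In this article, we solve the bump problem for deep networks and treat general radially symmetric data. The dimension enters through the single constant
\[
\kappa_d=2\sqrt\pi\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\sim\sqrt{2\pi d},
\]
the cost of computing $|x|$ with one hidden layer. The results bear on several questions.

\begin{enumerate}
\item {\bf Exact minimizers.} With $L\geq2$ hidden layers, the cheapest bump is the cone $\max\{1-|x|,0\}$, and its weight decay is $\frac{L+1}2\kappa_d^{2/(L+1)}$. It is the only minimizer, radial or not. The cone also has the smallest Lipschitz constant, which is not true of the shallow solution.

\item {\bf General radial data.} With three or more hidden layers, the path norm of any radial function is exactly $\kappa_d/2$ times the total variation of its radial derivative, extended by zero. This determines the least weight decay for all radial data up to a factor $2^{2/(L+1)}$. It determines it exactly in many cases, including any three concentric shells with any labels.

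\item {\bf Learning symmetries.} For arbitrary radial labels on an annulus and a fixed, sufficiently large dimension, the first layer of an optimal network computes only $|x|$ in the limit of large depth. The other layers solve a one-dimensional problem. We also give data in every dimension $d\geq2$ for which a profile observed on a single ray is reproduced in all directions by every minimizer of weight decay. The path norm, although it has the same minimum value, does not force this.

\item {\bf Other shapes and finite samples.} The problem of a deep bump with arbitrary prescribed support is equivalent to a linear program. The cone is recovered inside the ball from $O(d)$ samples on its boundary.
\end{enumerate}

Our method is to restrict a network to lines and rays through the origin. Lines give an inequality which survives any number of layers. Rays give a comparison with the one-dimensional deep problem, which we do not need to solve. The main difficulty lies in this comparison. A neuron with positive bias is partly active on a ray and on the opposite ray, so a direct argument loses a factor $2$. We show that in high dimension there is no loss at all.

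After a discussion of the literature and of notation, we define the regularizers in Section \ref{section norms}. The results are stated in Section \ref{section results}, proved in Section \ref{section proofs} and applied in Section \ref{section applications}. Section \ref{section conclusion} lists what remains open. Three lemmas are proved in Appendix \ref{appendix postponed}, and standard facts in Appendix \ref{appendix known}.

\subsection{Previous work}

For one hidden layer, weight decay was described in function space in \cite{SESS} for one variable and in \cite{OWSS} for several. The univariate minimizers are characterized in \cite{Han}. In \cite{Woj}, the cost of the optimal shallow bump is shown to grow linearly in $d$, and exponentially if the bump is constant near the origin. Convergence of empirical risk minimizers to minimum norm interpolants is proved in \cite{PPW}, without a rate away from the data.

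For deep networks, weight decay and path norms are compared in \cite{NTS}, and associated function spaces are studied in \cite{EW,PN}. Exact optima are known for special finite data sets, such as whitened or rank one data \cite{EP}. At large depth, weight decay favours layers of low rank \cite{TVS,Jac}. These rank results do not identify the features which such layers compute. Depth separation is studied in terms of norms in \cite{POWSS}, and in terms of width for radial functions in \cite{ES,SES,BGO}. We are not aware of an earlier exact solution of the deep problem for radial data in dimension $d>1$.

The truncation inequality behind Lemma \ref{lemma lines} is a one-dimensional form of Kato's inequality up to the boundary \cite{BP}. We also recall a result of Nakhleh and Nowak \cite{NN}, cited from memory and not used here, that depth changes univariate path norm spaces only by a constant factor. We claim no novelty for the inequality in one variable. Proposition \ref{proposition attained} uses the univariate cost computation of \cite{SESS} and the folding construction of \cite{Tel}.

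\subsection{Notation}

We write $\sigma(z)=\max\{z,0\}$, $|x|$ for the Euclidean norm of a vector, and $\|W\|_F$, $\|W\|$ for the Frobenius and operator norms of a matrix. The matrix $|W|$ has entries $|W_{ij}|$. The vector $\nu$ is uniformly distributed on $S^{d-1}$, $\E$ is the average over $\nu$, and $f_\nu(t)=f(t\nu)$ for $t\in\R$. We have
\[
\E\,\sigma(\nu^Tx)=|x|/\kappa_d,\qquad \sqrt{2\pi(d-1)}\leq\kappa_d\leq\sqrt{2\pi d},
\]
and often abbreviate $\kappa=\kappa_d$. The constants $c,C>0$ are universal, and $C_d$ depends only on $d$.

\section{Weight decay and path norms}\label{section norms}

A network $\Theta$ with $L\geq1$ hidden layers of arbitrary finite widths computes
\[
h^1(x)=W^1x+b^1,\qquad h^{l+1}=W^{l+1}\sigma(h^l)+b^{l+1},\qquad f_\Theta=h^{L+1}\in\R.
\]
Let $w_i$ be the rows of $W^1$. Its weight decay, product norm and path norm are
\[
\WD(\Theta)=\frac12\sum_{l=1}^{L+1}\|W^l\|_F^2,\qquad N(\Theta)=\prod_{l=1}^{L+1}\|W^l\|_F,\qquad
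P(\Theta)=\sum_i\big(|W^{L+1}|\cdots|W^2|\big)_i\,|w_i|.
\]
As in \cite{Woj}, biases are not penalized. For $Q\in\{\WD,N,P\}$, we pass to infinite width by setting
\[
Q_L(f)=\inf\Big\{\liminf_{n\to\infty}Q(\Theta_n):\ \Theta_n\text{ has $L$ hidden layers and }f_{\Theta_n}\to f\text{ pointwise}\Big\}.
\]
Lower bounds for $Q_L$ apply in particular to finite networks. The following facts are standard.

\begin{proposition}\label{proposition basic}
Let $Q\in\{N,P\}$.
\begin{enumerate}
\item $[f]_{Lip}\leq P_L(f)\leq N_L(f)$ and $\WD_L(f)=\frac{L+1}2N_L(f)^{2/(L+1)}$.
\item $P_L$ is a semi-norm and $N_1=P_1$. For a finite signed measure $\mu$ of compact support,
\[
N_1\Big(c+\int\sigma(w^T\cdot+b)\d\mu\Big)\leq\int|w|\d|\mu|.
\]
In particular $N_1(|\cdot|)\leq\kappa_d$. The identity on $\R$ has $N_1\leq1$.
\item $Q_{L+L'}(\phi\circ f)\leq Q_{L'}(\phi)\,Q_L(f)$ for $\phi:\R\to\R$. In particular $Q_{L+1}\leq Q_L$.
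\item If $Q_L(f_n)$ is bounded and $f_n$ is bounded at one point, then a subsequence converges locally uniformly. $Q_L$ is lower semi-continuous along it.
\end{enumerate}
\end{proposition}

Thus weight decay and $N_L$ have the same minimizers, and all minima below are attained.

We will repeatedly separate the first layer from the others. Let $L\geq2$ and let $f_\Theta$ be non-constant. Rescale the layers so that $\|W^l\|_F=1$ for $l\geq3$, and the neurons so that $|w_i|=1$. Then
\begin{equation}\label{eq normal form}
f_\Theta(x)=G\big(Mh(x)\big),\qquad h(x)=\sum_ip_i\,\sigma(w_i^Tx+b_i)\,u_i,\qquad 0<M\leq N(\Theta).
\end{equation}
Here $p$ is a probability vector, the $u_i$ are unit vectors, and $Mp_iu_i$ are the columns of $W^2$. The map $G$ is the $1$-Lipschitz function given by the bias $b^2$ and the later layers. Replacing or deleting the first layer shows that
\begin{equation}\label{eq replace}
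N_L\Big(t\mapsto G\Big(v_0+\sum_{j\geq1}\sigma(t-t_j)v_j\Big)\Big)\leq\sum_{j\geq1}|v_j|,\qquad
N_{L-1}\big(t\mapsto G(v_0+tv)\big)\leq|v|.
\end{equation}

Finally, let $T=\{t_0<\dots<t_k\}$ and let $s_i$ be the difference quotient of a function $g$ between $t_{i-1}$ and $t_i$. Put $s_0=s_{k+1}=0$ and define the \emph{slope variation}
\[
V_T(g)=\frac12\sum_{i=0}^k|s_{i+1}-s_i|,\qquad V_E(g)=\sup_{T\subseteq E\text{ finite}}V_T(g),\qquad V=V_\R.
\]
Each $V_T$ is a semi-norm which bounds every $|s_i|$. It is monotone in $T$, since removing a point deletes one slope or replaces two consecutive slopes by an average.

\section{Statements of Main Results}\label{section results}

\begin{theorem}\label{theorem bump}
Let $d\geq1$ and $\eps\in[0,1)$. Let $L\geq3$, or $L\geq2$ if $\eps=0$. In the class
\[
\F_\eps=\{f\in C(\R^d):\ f(x)=1\text{ if }|x|\leq\eps,\ \ f(x)=0\text{ if }|x|\geq1\},
\]
the least weight decay is
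\[
\min_{f\in\F_\eps}\WD_L(f)=\frac{L+1}2\left(\frac{\kappa_d}{1-\eps}\right)^{\frac2{L+1}}.
\]
The unique minimizer is $f^*_\eps(x)=\min\big\{1,\sigma(1-|x|)/(1-\eps)\big\}$. Moreover, every $f\in\F_\eps$ satisfies
\[
\E\sup_{t\geq0}\big|f(t\nu)-f^*_\eps(t\nu)\big|\leq\frac{N_L(f)}{N_L(f^*_\eps)}-1.
\]
\end{theorem}

This is a special case of a statement about general \emph{radial data}. By this we mean a closed set of radii $E\subseteq[0,\infty)$ and labels $y:E\to\R$ such that $V^*:=V_E(y)$ is positive and finite. Write
\[
\F=\{f\in C(\R^d):\ f(x)=y(|x|)\text{ whenever }|x|\in E\}.
\]
Let $\phi^*:\R\to\R$ be the continuous extension of $y$ which is affine on the bounded components of $\R\setminus E$ and constant on the unbounded ones. Put $f^*(x)=\phi^*(|x|)$.

We speak of \emph{shell data} if $E$ consists of finitely many disjoint closed intervals with a constant label on each, the first contains $0$, the last is unbounded, and all except possibly the first have positive length.

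\begin{theorem}\label{theorem radial}
For all radial data and all $d\geq1$, the following hold.
\begin{enumerate}
\item If $L\geq3$, then $\min_\F P_L=P_L(f^*)=\kappa_dV^*$.
\item If $L\geq2$, then $\kappa_dV^*\leq\min_\F N_L\leq N_L(f^*)\leq2\kappa_dV^*$.
\item For shell data whose longest gap has length $\ell$, every $f\in\F$ and every $L$ satisfy
\[
\E\sup_{t\geq0}\big|f(t\nu)-\phi^*(t)\big|\leq\ell\,\big(P_L(f)/\kappa_d-V^*\big).
\]
\item If $d,L\geq2$, $E$ is bounded and $\min_\F N_L=\kappa_dV^*$, then every minimizer of weight decay is radial.
\end{enumerate}
\end{theorem}

With $E=[0,\infty)$, the first item computes the path norm of every radial function of finite slope variation. The proof shows that the others have infinite path norm at every depth. The lower bound for weight decay is attained in many cases.

\begin{proposition}\label{proposition attained}
We have $\min_\F N_L=\kappa_dV^*$ in each of the following situations.
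\begin{enumerate}
\item $L\geq4$, and $\phi^*$ is piecewise linear with successive slopes $0,s_1,\dots,s_k,0$. There are indices $\alpha\leq\beta$ with $s_\alpha,s_\beta\neq0$ such that the sequences $0,s_1,\dots,s_\alpha$ and $s_\beta,\dots,s_k,0$ are monotone and $V^*\leq|s_\alpha|+|s_\beta|$. This covers up to three spheres, or shell data with up to three shells, for arbitrary radii and labels.
\item $E=\{0,1,\dots,2^j\}$, $y(i)=i\bmod2$ and $L\geq j+1$.
\end{enumerate}
\end{proposition}

Our last theorem needs no assumption on the labels. It compares the problem in $\R^d$ with the one-dimensional problem
\[
m_L=\min\{N_L(\phi):\ \phi:\R\to\R,\ \phi=y\text{ on }E\}.
\]
Let $\delta_L=m_{L-1}/m_L-1\geq0$ be the relative gain from the $L$-th hidden layer in one dimension.

\begin{theorem}\label{theorem symmetry}
There is a universal constant $C_0$ with the following property. Consider radial data with $E\subseteq\{0\}\cup[1/\rho,1]$, where $\rho\geq1$, and let $d\geq C_0\rho^{24}$. For every $L\geq2$,
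\begin{equation}\label{eq sandwich}
\kappa_d\,m_L\leq\min_\F N_L\leq\kappa_d\,m_{L-1}.
\end{equation}
For every minimizer $f$ of $\WD_L$ in $\F$, there is $\phi:\R\to\R$ with $N_{L-1}(\phi)\leq m_{L-1}$ such that
\begin{equation}\label{eq almost radial}
\big|f(x)-\phi(|x|)\big|\leq C_d\,V^*\,\delta_L^{1/(2d)}\,(1+|x|)\qquad\forall\ x\in\R^d.
\end{equation}
Furthermore $\sum_{L\geq2}\delta_L\leq1$. Consequently:
\begin{enumerate}
\item $\lim_{L\to\infty}\min_\F N_L=\kappa_d\lim_{L\to\infty}m_L$.
\item Any sequence of minimizers $f_L$ is precompact under locally uniform convergence, and all its limit points as $L\to\infty$ are radial.
\item If $m_L=m_{L-1}$, the minimizers are exactly the functions $\phi(|x|)$, where $\phi$ solves the one-dimensional problem with $L-1$ hidden layers.
\end{enumerate}
\end{theorem}

After rescaling, the theorem applies to any finite family of concentric spheres. The dimension threshold does not depend on the labels, the number of spheres or the depth. We have not tried to optimize it. The estimate \eqref{eq almost radial} holds on all of $\R^d$, including regions without data.

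\section{Proofs of the Main Results}\label{section proofs}

We use three lemmas, which are proved in Appendix \ref{appendix postponed}. The first two concern lines.

\begin{lemma}\label{lemma lines}
For all $d$, $L$ and $f\in C(\R^d)$ we have $\E\,V(f_\nu)\leq2P_L(f)/\kappa_d$. In particular, $V(\phi)\leq P_L(\phi)$ in one dimension.
\end{lemma}

\begin{lemma}\label{lemma equality}
Let $d,L\geq2$ and $E\subseteq[0,1]$. If $f\in\F$ and $N_L(f)=\kappa_dV^*$, then $f$ is radial.
\end{lemma}

The third lemma concerns rays and is the main technical step. It says that every first layer can be reproduced on some ray at $1/\kappa_d$ times its cost. Unless the layer essentially computes $|x|$, one can do strictly better.

\begin{lemma}\label{lemma rays}
Let $\rho\geq1$, $d\geq C_0\rho^{24}$, and let $h$ be as in \eqref{eq normal form}. Let $\gamma$ be the infimum of $\kappa_d\sum_{j\geq1}|v_j|$ over all $\nu\in S^{d-1}$ and all finite representations
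\[
h(t\nu)=v_0+\sum_{j\geq1}\sigma(t-t_j)\,v_j\qquad\forall\ t\in\{0\}\cup[1/\rho,1].
\]
Then $\gamma\leq1$, and there is a unit vector $u$ such that
\[
\Big|\kappa_d\big(h(x)-h(0)\big)-|x|\,u\Big|\leq C_d\,(1-\gamma)^{1/(2d)}(1+|x|)\qquad\forall\ x\in\R^d.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{theorem radial}]
{\bf Step 1. Lower bound.} If $f\in\F$, then $f_\nu(t)=y(|t|)$ on $E\cup-E$. For a finite set $T\subseteq E$, the slopes of this even function on $T\cup-T$ are $-s_k,\dots,-s_1,s_1,\dots,s_k$, with an additional zero in the middle if $0\notin T$. Hence
\begin{equation}\label{eq even}
V_{E\cup-E}(f_\nu)=2V^*.
\end{equation}
Lemma \ref{lemma lines} gives $N_L(f)\geq P_L(f)\geq\kappa V^*$.

{\bf Step 2. Upper bounds.} Take increasing finite subsets of $E$ whose union is dense in $E$ and contains all endpoints of components of $\R\setminus E$. The corresponding interpolants are $V^*$-Lipschitz and converge to $\phi^*$. By lower semi-continuity, we may therefore assume that $E=\{t_0,\dots,t_k\}$. Then
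\[
\phi^*(t)=y(t_0)+\sum_{i=0}^k(s_{i+1}-s_i)\,\sigma(t-t_i).
\]
So $N_1(\phi^*)\leq2V^*$, and composition with $|x|$ gives $N_2(f^*)\leq2\kappa V^*$.

For the path norm, decompose the positive and negative parts of the step function $(\phi^*)'$ into their level sets. This gives $(\phi^*)'=\sum_j\lambda_j1_{(a_j,b_j)}$ almost everywhere. Each interval has two endpoints, so $\sum_j|\lambda_j|$ is half the total variation, namely $V^*$. A primitive of $1_{(a,b)}$ is $-\sigma(b-a-\sigma(t-a))$, which has $P_2\leq1$. Thus $P_2(\phi^*)\leq V^*$ and $P_3(f^*)\leq\kappa V^*$. This proves (1) and (2).

{\bf Step 3. Stability.} We may assume $P_L(f)<\infty$. Fix $\nu$, and let $J$ range over the gaps of $E\cup-E$. Let $s_J$ be the slope of $t\mapsto\phi^*(|t|)$ on $J$. Choose signs $\epsilon_J$ with $\epsilon_Js_J\geq0$ and $\epsilon_{-J}=-\epsilon_J$, and put
\[
S_J=\operatorname{ess\,sup}_J\ \epsilon_Jf_\nu'\geq|s_J|.
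\]
Two consecutive gaps are separated by an interval on which $f_\nu$ is constant, or they meet at the origin and carry opposite signs. Therefore $V(f_\nu)\geq\sum_JS_J$, while $\sum_J|s_J|=2V^*$.

The function $\epsilon_J\big(f_\nu(t)-\phi^*(|t|)\big)$ vanishes at both ends of $J$, and its derivative is at most $S_J-|s_J|$. Its absolute value on $J$ is thus at most $\ell(S_J-|s_J|)$. Summing over $J$ gives
\[
\sup_{t\geq0}|f(t\nu)-\phi^*(t)|+\sup_{t\geq0}|f(-t\nu)-\phi^*(t)|\leq\ell\,\big(V(f_\nu)-2V^*\big).
\]
Averaging and Lemma \ref{lemma lines} prove (3). Item (4) is Lemma \ref{lemma equality} after rescaling $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem bump}]
These are shell data with $\ell=1-\eps$ and $V^*=1/(1-\eps)$. The formulas
\[
f_0^*(x)=\sigma(1-|x|),\qquad f^*_\eps(x)=\frac1{1-\eps}\,\sigma\big(1-\eps-\sigma(|x|-\eps)\big)
\]
show that $N_L(f_\eps^*)\leq\kappa V^*$ for the stated values of $L$. By Theorem \ref{theorem radial}(2), this is the minimum. Item (3) gives the stability estimate and hence uniqueness.
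\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition attained}]
It suffices to show that $m_{L-1}\leq V^*$.

In case (1), let $s_i$ be the slope on $[t_{i-1},t_i]$. Let $\chi$ agree with $\phi^*$ on $I=[t_{\alpha-1},t_\beta]$, and continue it with slope $s_\alpha$ to the left and $s_\beta$ to the right. Let $\psi$ be the continuous function which is the identity on $I$, with $\psi'=(\phi^*)'/s_\alpha$ to the left of $I$ and $\psi'=(\phi^*)'/s_\beta$ to the right. Then $\phi^*=\chi\circ\psi$.

The map $\psi$ is the composition of a convex map with slopes increasing from $0$ to $1$ and a concave map with slopes decreasing from $1$ to $0$. Each has $N_1\leq1$, so $N_2(\psi)\leq1$. With $\Delta_i=s_{i+1}-s_i$, we have
\[
\chi(t)=\text{const}+\frac{s_\alpha+s_\beta}2\,t+\frac12\sum_{i=\alpha}^{\beta-1}\Delta_i|t-t_i|,\qquad
D:=\sum_{i=\alpha}^{\beta-1}|\Delta_i|=2V^*-|s_\alpha|-|s_\beta|\leq V^*.
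\]
Since $\frac12(|t|+\lambda t)$ has $N_1\leq1$ whenever $|\lambda|\leq1$, a linear term of slope up to $D/2$ can be absorbed at no cost. Hence
\[
N_1(\chi)\leq\max\Big\{D,\ \frac{D+|s_\alpha+s_\beta|}2\Big\}\leq V^*,
\]
and $N_3(\phi^*)\leq V^*$.

In case (2), $V^*=2^j$. The map $t\mapsto2^i-|t-2^i|$ has $N_1\leq2$, sends $[0,2^{i+1}]$ to $[0,2^i]$ and preserves the parity of integers. Applying these maps for $i=j-1,\dots,0$ fits the data.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem symmetry}]
{\bf Step 1. Comparison of the minima.} The upper bound in \eqref{eq sandwich} follows by composition with $|x|$. Let $f$ be a minimizer. Choose networks $f_n=G_n(M_nh_n)\to f$ as in \eqref{eq normal form} with $\limsup M_n\leq N_L(f)$, and let $\gamma_n$ be the number associated with $h_n$ in Lemma \ref{lemma rays}.

By \eqref{eq replace}, there are directions $\nu_n$ and univariate functions $\psi_n$ such that
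\[
\psi_n(t)=f_n(t\nu_n)\quad\text{for }t\in E,\qquad \kappa N_L(\psi_n)\leq M_n(\gamma_n+1/n).
\]
Since $f_n\to f$ locally uniformly, $\psi_n\to y$ on $E$. By Proposition \ref{proposition basic}(4),
\[
\kappa\,m_L\leq N_L(f)\,\liminf_{n\to\infty}\gamma_n.
\]
As $\gamma_n\leq1$, this proves \eqref{eq sandwich}. As $N_L(f)\leq\kappa m_{L-1}$, it also gives $\limsup(1-\gamma_n)\leq\delta_L$.

{\bf Step 2. Symmetry.} Let $u^{(n)}$ be the unit vectors from Lemma \ref{lemma rays}, and put
\[
\phi_n(t)=G_n\big(M_nh_n(0)+tM_nu^{(n)}/\kappa\big).
\]
Then $\phi_n(0)=f_n(0)$, and $N_{L-1}(\phi_n)\leq M_n/\kappa$ by \eqref{eq replace}. Since $G_n$ is $1$-Lipschitz,
\[
|f_n(x)-\phi_n(|x|)|\leq C_d\,\frac{M_n}\kappa\,(1-\gamma_n)^{1/(2d)}(1+|x|).
\]
By Lemma \ref{lemma lines} and Step 2 in the proof of Theorem \ref{theorem radial}, $V^*\leq m_L\leq m_1\leq2V^*$ for all $L$. A subsequential limit $\phi$ of $\phi_n$ therefore satisfies \eqref{eq almost radial} and $N_{L-1}(\phi)\leq m_{L-1}$. Finally,
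\[
1+\sum_{L\geq2}\delta_L\leq\prod_{L\geq2}(1+\delta_L)=\frac{m_1}{\lim_Lm_L}\leq2.
\]
The three consequences follow, since all minimizers are $2\kappa V^*$-Lipschitz.
\end{proof}

\section{Applications}\label{section applications}

\subsection{Learning a profile from a single ray}

Let $d,L\geq2$. Let $\phi$ be any concave function with $\phi(t)=t$ for $t\leq1$ and $\phi(t)=3-t$ for $t\geq2$. We prescribe the labels $0,1,1,0$ on the spheres of radii $0,1,2,3$. In the annulus $1<|x|<2$, we only prescribe $f(te_1)=\phi(t)$.

The spheres alone have $V^*=2$. The function $\phi$ is a constant minus an average of functions $|t-s|$, so $N_1(\phi)\leq2$. Thus $\phi(|x|)$ attains the lower bound $2\kappa_d$, and every minimizer for the enlarged data set is also a minimizer for the spheres alone. By Theorem \ref{theorem radial}(4), it is radial. Hence \emph{every minimizer of weight decay equals $\phi(|x|)$ on the whole annulus}.

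The path norm behaves differently. Take $\phi(t)=\frac32-|t-\frac32|$ and $\eta=1/(4d)$. The functions
\[
H_\pm(x)=|x|\pm\eta x_2=\E\big[(\kappa_d\pm2d\eta\nu_2)\,\sigma(\nu^Tx)\big]
\]
have $N_1\leq\kappa_d$, because the densities are non-negative. The average
\[
\tfrac12\big(\phi\circ H_++\phi\circ H_-\big)(x)=\tfrac32-\max\big\{\big||x|-\tfrac32\big|,\ \eta|x_2|\big\}
\]
fits all the data and has the least path norm $2\kappa_d$, but it is not radial. The example also shows that $N_L$ is not convex.

\subsection{Bump functions of arbitrary shape}

For a single positive label, no symmetry is needed.

\begin{proposition}\label{proposition shape}
Let $A\subseteq\R^d$ be closed, $0\notin A$ and $L\geq2$. Then
\[
\min\{N_L(f):f(0)=1,\ f|_A=0\}=\min\Big\{\mu(S^{d-1}):\ \mu\geq0,\ \int_{S^{d-1}}\sigma(w^Tx)\d\mu\geq1\ \ \forall\,x\in A\Big\}.
\]
\end{proposition}

\begin{proof}
If $\mu$ is admissible, then $f(x)=\sigma\big(1-\int\sigma(w^Tx)\d\mu\big)$ fits the data, and $N_2(f)\leq\mu(S^{d-1})$. Conversely, we claim that every $f$ with $P_L(f)<\infty$ has a measure $\mu\geq0$ of mass at most $P_L(f)$ such that
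\begin{equation}\label{eq domination}
f(x')-f(x)\leq\int_{S^{d-1}}\sigma\big(w^T(x-x')\big)\d\mu\qquad\forall\ x,x'.
\end{equation}
For affine functions, take a point mass. The inequality is preserved by applying $\sigma$, with the same measure, and by changing the sign of $f$, with the reflected measure. It is also preserved by sums and positive multiples. This proves the claim for finite networks, and weak compactness of measures gives the general case. Now take $x'=0$.
\end{proof}

For the cube $(-1,1)^d$, the minimum is $2\sqrt d$. Testing with $x=\pm e_j$ gives the lower bound, and the uniform measure of that mass on $\{\pm d^{-1/2}\}^d$ is admissible.

Among all supports of a given volume, the ball is cheapest. Indeed, if $f(0)=1$ and $H=\int\sigma(w^T\cdot)\d\mu$, then $\{f>0\}$ contains $\{H<1\}$. Polar coordinates and Jensen's inequality give the sharp bound
\[
\frac{\operatorname{vol}\{f>0\}}{\operatorname{vol}B_1(0)}\geq\E\,H(\nu)^{-d}\geq\left(\frac{\kappa_d}{N_L(f)}\right)^d.
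\]

\subsection{Fitting finitely many samples}

\begin{proposition}
Let $L\geq2$, and let $x_1,\dots,x_n$ be independent and uniform on $S^{d-1}$. Let $f$ minimize $\WD_L$ subject to $f(0)=1$ and $f(x_j)=0$ for all $j$. In expectation over the sample,
\[
\E\sup_{0\leq t\leq1}|f(t\nu)-(1-t)|\leq2^{L+5}\sqrt{2\pi d/n}.
\]
If $n<d$, then $\E f(\nu)\geq1-\kappa_n/\kappa_d$.
\end{proposition}

At fixed depth, the number of samples needed to recover the cone is thus of order exactly $d$.

\begin{proof}
The cone is admissible, so $P_L(f)\leq\kappa$. Let $S(\nu)$ be the positive part of the essential supremum of $-f_\nu'$ on $(0,1)$. Then $S(\nu)+S(-\nu)\leq V(f_\nu)$, so $\E S\leq1$ by Lemma \ref{lemma lines}. On $[0,1]$ we have $1-St\leq f(t\nu)\leq f(\nu)+S(1-t)$. It follows that
\[
|f(t\nu)-(1-t)|\leq\sigma(S-1)+|f(\nu)|\leq S-1+2|f(\nu)|.
\]
It remains to bound $\E|f(\nu)|$.

Let $r_l$ be the Rademacher complexity, with absolute values, of the functions $g=h-h(0)$, where $h$ is a pre-activation in layer $l$ of path norm at most $1$. Then $r_1\leq n^{-1/2}$. On the unit ball, the class for layer $l+1$ lies in the absolutely convex hull of the functions $\sigma(g+b)-\sigma(b)$ with $|b|\leq1$. The contraction principle \cite[Theorem 4.12]{LT} says that a $1$-Lipschitz map fixing $0$ increases the complexity at most by a factor $2$. Hence $r_{l+1}\leq2r_l+3n^{-1/2}$ and $r_{L+1}\leq2^{L+2}n^{-1/2}$. Since $f$ vanishes on the sample, symmetrization and one more contraction bound the expectation of $\E|f(\nu)|$ by $4\kappa r_{L+1}$.

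If $n<d$, the cone on an $n$-dimensional subspace containing the sample, composed with the orthogonal projection, is admissible. So $P_L(f)\leq\kappa_n$, and averaging \eqref{eq domination} gives the last claim.
\end{proof}

\subsection{Depth separation}

In $\F_\eps$ with $\eps>0$, one hidden layer has exponential cost \cite{Woj}, and three attain the optimum. For two hidden layers and $d\geq3$, we have
\begin{equation}\label{eq two layers}
\frac{1}{1+2\log(1/\eps)}\cdot\frac{2\kappa_d}{1-\eps}\leq\min_{\F_\eps}N_2\leq\frac{2\kappa_d}{1-\eps}.
\end{equation}
As $\eps\to1$, the third hidden layer therefore saves exactly a factor $2$ in $N_L$, and further layers save nothing. In particular, the constant $2$ in Theorem \ref{theorem radial}(2) cannot be improved.

Only the lower bound needs proof. For a piecewise linear $g$ and an open set $U$,
\[
|(\sigma\circ g)''|(U)\leq|g''|(U)+V(g).
\]
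If all zeros of $g$ are simple and avoid its kinks, this holds because the slopes at consecutive zeros alternate in sign. The general case follows by adding a small constant to $g$ and lower semi-continuity.

Take $U=\{r<|t|<R\}$ with $0<r<\eps$ and $R>1$. For a finite network with two hidden layers and almost every $\nu$, we obtain
\[
|f_\nu''|(U)\leq\sum_i\big(|W^3||W^2|\big)_i\,|w_i^T\nu|\,\big(1+1_U(b_i/w_i^T\nu)\big).
\]
The function $\tau\mapsto\E\big[|\nu_1|1_{\{|\nu_1|>\tau\}}\big]=\frac2\kappa\sigma(1-\tau^2)^{(d-1)/2}$ is $\frac4\kappa$-Lipschitz in $\log\tau$ for $d\geq3$. Hence
\[
\E|f_\nu''|(U)\leq\tfrac2\kappa P_2(f)\big(1+2\log(R/r)\big),
\]
where we pass to infinite width by Fatou's lemma. For $f\in\F_\eps$, the left side is at least $4/(1-\eps)$. Letting $r\to\eps$ and $R\to1$ proves \eqref{eq two layers}.

\section{Conclusion and Open Problems}\label{section conclusion}

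We have found the optimal deep bump functions in every dimension and computed the path norm of all radial functions. For general radial labels in high dimension, we have shown that weight decay produces radial solutions in the limit of large depth. Several questions remain.

{\bf Are minimizers always radial?} For general labels, Theorem \ref{theorem symmetry} requires a large dimension. It gives exact symmetry only in the limit $L\to\infty$ or when $m_L=m_{L-1}$. We do not know whether symmetry can break otherwise, or whether $m_L$ is eventually constant for finitely many radii.

{\bf What is the one-dimensional optimum?} We know that $V^*\leq m_L\leq2V^*$, and we have sufficient conditions for equality on the left. We do not have a formula for $m_L$ in general.

{\bf Does training find these solutions?} Our results concern global minimizers and functions of nearly minimal cost. Since the minimum is explicit, the stability estimate in Theorem \ref{theorem bump} turns the weights of an interpolating network into a bound on its distance from the optimum.

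\begin{thebibliography}{99}

\bibitem{BGO} C.~Bortolotto, F.~Ganacim and R.~I.~Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.

\bibitem{BP} H.~Brezis and A.~C.~Ponce. Kato's inequality up to the boundary. \emph{Commun. Contemp. Math.} 10, 2008.

\bibitem{EW} W.~E and S.~Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks: Function representation, approximation theory and gradient descent dynamics. \emph{CSIAM Trans. Appl. Math.} 1, 2020.

\bibitem{ES} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.

\bibitem{EP} T.~Ergen and M.~Pilanci. Revealing the structure of deep neural networks via convex duality. \emph{ICML}, 2021.

\bibitem{Han} B.~Hanin. Ridgeless interpolation with shallow ReLU networks in 1D is nearest neighbor curvature extrapolation and provably generalizes on Lipschitz functions. Preprint, 2021.

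\bibitem{Jac} A.~Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. \emph{ICLR}, 2023.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{NN} J.~Nakhleh and R.~D.~Nowak. Deep neural variation spaces. Preprint (cited from memory).

\bibitem{NTS} B.~Neyshabur, R.~Tomioka and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.

\bibitem{OWSS} G.~Ongie, R.~Willett, D.~Soudry and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. \emph{ICLR}, 2020.

\bibitem{PN} R.~Parhi and R.~D.~Nowak. What kinds of functions do deep neural networks learn? Insights from variational spline theory. \emph{SIAM J. Math. Data Sci.} 4, 2022.

\bibitem{PPW} J.~Park, I.~Pelakh and S.~Wojtowytsch. Minimum norm interpolation by perceptra: Explicit regularization and implicit bias. \emph{NeurIPS}, 2023.

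\bibitem{POWSS} S.~Parkinson, G.~Ongie, R.~Willett, O.~Shamir and N.~Srebro. Depth separation in norm-bounded infinite-width neural networks. \emph{COLT}, 2024.

\bibitem{SES} I.~Safran, R.~Eldan and O.~Shamir. Depth separations in neural networks: What is actually being separated? \emph{COLT}, 2019.

\bibitem{SESS} P.~Savarese, I.~Evron, D.~Soudry and N.~Srebro. How do infinite width bounded norm networks look in function space? \emph{COLT}, 2019.

\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.

\bibitem{TVS} N.~Timor, G.~Vardi and O.~Shamir. Implicit regularization towards rank minimization in ReLU networks. \emph{ALT}, 2023.

\bibitem{Woj} S.~Wojtowytsch. Optimal bump functions for shallow ReLU networks: Weight decay, depth separation and the curse of dimensionality. arXiv:2209.01173, 2022.

\end{thebibliography}

\appendix

\section{Postponed proofs}\label{appendix postponed}

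\begin{proof}[Proof of Lemma \ref{lemma lines}]
We first show that
\begin{equation}\label{eq truncation}
V_T(\sigma\circ g)\leq V_T(g)\qquad\text{for all finite $T$ and all $g$.}
\end{equation}
Replace $g$ by its piecewise linear interpolant on $T$, and add to $T$ the points at which it crosses zero. This leaves the right side unchanged and does not decrease the left side.

The slopes of $\sigma\circ g$ now arise from those of $g$ by setting them to zero on each maximal block of consecutive intervals where $g\leq0$. Let $a$ be the slope before such a block and $b$ the slope after it, using $s_0=s_{k+1}=0$ at the ends. Then $a\leq0\leq b$. The variation across the block was at least $b-a$, and it becomes $|a|+|b|=b-a$. This proves \eqref{eq truncation}.

An affine function of slope $s$ has $V=|s|$. Applying \eqref{eq truncation} and the triangle inequality layer by layer gives
\[
V\big((f_\Theta)_\nu\big)\leq\sum_i\big(|W^{L+1}|\cdots|W^2|\big)_i\,|w_i^T\nu|.
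\]
The right side has average $2P(\Theta)/\kappa$. Since $V$ is lower semi-continuous under pointwise convergence, Fatou's lemma completes the proof. For $d=1$, note that $\kappa_1=2$.
\end{proof}

In the next two proofs, $d\geq2$. For a unit vector $w$, let
\[
a_{w,b}(\nu)=(w^T\nu)\,1_{\{w^T\nu+b>0\}}.
\]
This is a subgradient of $t\mapsto\sigma(t\,w^T\nu+b)$ at $t=1$. The density of $w^T\nu$ is proportional to $(1-z^2)^{(d-3)/2}$, so
\begin{equation}\label{eq mean slope}
\kappa\,\E\,a_{w,b}=\sigma(1-b^2)^{\frac{d-1}2}.
\end{equation}
For $h$ as in \eqref{eq normal form}, we write $z_i=w_i^T\nu$ and $a_i=a_{w_i,b_i}$.

\begin{proof}[Proof of Lemma \ref{lemma equality}]
Choose networks $f_n=G_n(M_nh_n)\to f$ with $\limsup M_n\leq\kappa V^*$. We suppress the index $n$ on their parameters. Let $\pi_n=\sum_ip_i\delta_{(w_i,\bar b_i)}$, where $\bar b_i$ is $b_i$ truncated to $[-1,1]$. Truncation does not change $a_i$ almost everywhere. Along a subsequence, $\pi_n$ converges weakly to a probability measure $\pi$.

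The directions $w$ in the support of $\pi$ do not all lie on one line. Otherwise $f$ would be constant along a perpendicular line through the origin, contradicting $V^*>0$.

{\bf Step 1. A refined line inequality.} Put $Y_n=\sum_ip_ia_i$ and $Z_n=\sum_ip_ia_iu_i$. For almost every $\nu$, the curve $t\mapsto h_n(t\nu)$ has derivative $Z_n(\nu)$ at $t=1$ and $-Z_n(-\nu)$ at $t=-1$. In between, the $i$-th neuron contributes the jump $p_i(a_i(\nu)+a_i(-\nu))u_i$ to the derivative, where $a_i(\nu)+a_i(-\nu)\geq0$.

Apply \eqref{eq truncation} to the later layers. The vector $|W^{L+1}|\cdots|W^3|$ has length at most $1$, so the Cauchy--Schwarz inequality gives
\[
V_{[-1,1]}\big((f_n)_\nu\big)\leq\frac{M_n}2\big(Y_n(\nu)+Y_n(-\nu)+|Z_n(\nu)|+|Z_n(-\nu)|\big).
\]
By \eqref{eq even} and Fatou's lemma, $\liminf\E(Y_n+|Z_n|)\geq2/\kappa$.

{\bf Step 2. The biases vanish.} Let $q_n(\nu)$ be a measurable unit vector with $Z_n=|Z_n|q_n$, and put $Q_n(\nu,\nu')=q_n(\nu)^Tq_n(\nu')$. Write $Q_n[a]$ for the average of $Q_n(\nu,\nu')a(\nu)a(\nu')$ over two independent directions. Then
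\[
\E|Z_n|=\sum_ip_i\,u_i^T\,\E[a_iq_n]\leq\int Q_n[a_{w,b}]^{1/2}\d\pi_n.
\]
Along a subsequence, $Q_n\to Q$ weak-* in $L^\infty$, with $|Q|\leq1$. The map $(w,b)\mapsto a_{w,b}$ is continuous into $L^1$, so $Q_n[a_{w,b}]\to Q[a_{w,b}]$ uniformly. By Step 1,
\[
\frac2\kappa\leq\int\big(\E\,a_{w,b}+Q[a_{w,b}]^{1/2}\big)\d\pi\leq\int\E\big(a_{w,b}+|a_{w,b}|\big)\d\pi.
\]
The last integrand is $2\,\E\,\sigma(a_{w,b})\leq2/\kappa$, with equality only if $b\geq0$. Thus every $(w,b)$ in the support of $\pi$ satisfies $b\geq0$ and
\[
Q(\nu,\nu')=\operatorname{sign}\big(a_{w,b}(\nu)\,a_{w,b}(\nu')\big)\quad\text{almost everywhere on }\{a_{w,b}\neq0\}^2.
\]

Suppose that $b>0$ for such a point. Then $Q=-1$ on $\{w^T\nu>0\}\times\{-b<w^T\nu<0\}$. Choose $(w',b')$ in the support with $w'\neq\pm w$. Then $Q=1$ on $\{w'^T\nu>0\}^2$. This hemisphere contains a point of $w^\perp$, so it meets both of the preceding sets in positive measure, a contradiction. Hence $\pi$ is concentrated on $b=0$.

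We will use the elementary bound
\begin{equation}\label{eq bias}
|\sigma(z+b)-\sigma(b)-\sigma(z)|\leq\min\{|z|,|b|\}.
\end{equation}
It shows that $h_n(x)-h_n(0)-h_n^0(x)\to0$ for every $x$, where $h_n^0(x)=\sum_ip_i\sigma(w_i^Tx)u_i$.

{\bf Step 3. The first layer computes the norm.} For fixed $\nu$, the functions
\[
t\mapsto G_n\big(M_nh_n(0)+tM_nh^0_n(\nu)\big)
\]
converge to $y$ on $E$. By \eqref{eq replace} and Lemma \ref{lemma lines}, $V^*\leq\liminf M_n|h_n^0(\nu)|$. So $\liminf|h_n^0(\nu)|\geq1/\kappa$. On the other hand,
\[
|h_n^0(x)|\leq H_n(x):=\sum_ip_i\sigma(w_i^Tx)\longrightarrow H(x):=\int\sigma(w^Tx)\d\pi,
\]
and $\E H(\nu)=1/\kappa$. Therefore $H(x)=|x|/\kappa$, and
\[
\sum_{i,j}p_ip_j\,\E[\sigma(z_i)\sigma(z_j)]\,|u_i-u_j|^2=2\,\E\big[H_n(\nu)^2-|h_n^0(\nu)|^2\big]\longrightarrow0.
\]
The kernel $\E[\sigma(w^T\nu)\sigma(w'^T\nu)]$ is continuous, and positive unless $w'=-w$. The measure $\pi$ has no atoms, since an atom would give $H$ a kink along a hyperplane. Thus $\{w'=-w\}$ is a null set for $\pi\otimes\pi$, and it follows that $\sum_{i,j}p_ip_j|u_i-u_j|^2\to0$.

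Hence there are unit vectors $u^{(n)}$ such that $h_n(x)-h_n(0)-|x|u^{(n)}/\kappa\to0$ for every $x$. Since the $G_n$ are $1$-Lipschitz, $f$ is radial.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma rays}]
Put $\delta=\max\{1-\gamma,0\}$. If $\delta>d^{-1/3}$, then $\gamma<1$, and the second claim holds because $h$ is $1$-Lipschitz. We may thus assume $\delta\leq d^{-1/3}\leq1/4$.

{\bf Step 1. The cost of a ray.} Replace $t\mapsto\sigma(tz_i+b_i)$ by its chord on $[0,1/\rho]$. The result is convex on $[0,1]$, with initial slope
\[
g_i=\rho\,\big(\sigma(z_i/\rho+b_i)-\sigma(b_i)\big)
\]
and with kinks in $(0,1)$ of total size at most $a_i-g_i\geq0$. The initial slopes of all neurons can be combined into a single multiple of $\sigma(t)$. Therefore
\begin{equation}\label{eq ray cost}
\gamma\leq|X|+K\quad\text{for every }\nu,\qquad X=\kappa\sum_ip_ig_iu_i,\qquad K=\kappa\sum_ip_i(a_i-g_i).
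\end{equation}
As a function of $z_i$, the slope $g_i$ is convex and $1$-Lipschitz and vanishes at zero. In particular, its average over the unit sphere of any subspace is non-negative.

Let $\Sigma=\sum_ip_iw_iw_i^T$, which has trace $1$. Let $F$ be a subspace of dimension at least $d/2$, with orthogonal projection $\Pi$, and let $\E_F$ be the average over its unit sphere. For arbitrary vectors $v_i$, the function $Z=\kappa\sum_ip_ig_iv_i$ satisfies
\begin{equation}\label{eq variance}
\E_F|Z-\E_FZ|^2\leq C\,\|\Pi\Sigma\Pi\|\sum_ip_i|v_i|^2.
\end{equation}
Indeed, its derivative along $F$ is $\kappa AB$, where $A$ has columns $\sqrt{p_i}\,g_i'v_i$ and $B$ has rows $\sqrt{p_i}\,(\Pi w_i)^T$. We have $\|AB\|_F^2\leq\|A\|_F^2\|\Pi\Sigma\Pi\|$. The Poincar\'e inequality on the sphere has constant $1/(\dim F-1)$, and $\kappa^2\leq2\pi d$.

{\bf Step 2. The directions are spread out.} Let $k=\lceil d^{2/3}\rceil$, and let $F$ be the orthogonal complement of the top $k$ eigenvectors of $\Sigma$. Then
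\[
\|\Pi\Sigma\Pi\|\leq1/k,\qquad\sum_ip_i|\Pi w_i|\leq(1-\|\Sigma\|)^{1/2}.
\]
Average \eqref{eq ray cost} over the sphere of $F$. Using \eqref{eq variance}, $\E_Fg_i\geq0$ and $a_i\leq\sigma(z_i)$, we obtain
\begin{align*}
1-\delta&\leq|\E_FX|+\E_FK+Ck^{-1/2}\leq\kappa_d\sum_ip_i\,\E_Fa_i+Ck^{-1/2}\\
&\leq\frac{\kappa_d}{\kappa_{d-k}}(1-\|\Sigma\|)^{1/2}+Ck^{-1/2}.
\end{align*}
Since $\kappa_d/\kappa_{d-k}\leq1+Cd^{-1/3}$, it follows that
\begin{equation}\label{eq spread}
\|\Sigma\|\leq Cd^{-1/3}.
\end{equation}
From now on, we average over the whole sphere.

{\bf Step 3. Two defects.} Let $\lambda_i=\kappa\E g_i\geq0$, and choose a unit vector $u$ with $\E X=|\E X|u$. We measure the biases and the misalignment of the outgoing weights by
\[
\beta_i=\min\{1,\kappa|b_i|\},\qquad\eta=\sum_ip_i\beta_i^2,\qquad\zeta=\sum_ip_i\lambda_i|u_i-u|^2,\qquad\omega=\eta+\zeta.
\]
By \eqref{eq mean slope}, $\kappa\E a_i\leq e^{-(d-1)b_i^2/2}\leq1-c\beta_i^2$. Since $u^Tu_i=1-|u_i-u|^2/2$,
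\begin{equation}\label{eq gain}
\E\big(u^TX+K\big)=\sum_ip_i\,\kappa\E a_i-\frac\zeta2\leq1-c\,\omega.
\end{equation}
By \eqref{eq variance} and \eqref{eq spread}, $\E|X|\leq\E\,u^TX+Cd^{-1/6}$. Together with \eqref{eq ray cost} and \eqref{eq gain}, this gives the preliminary bound
\begin{equation}\label{eq preliminary}
\omega\leq Cd^{-1/6}.
\end{equation}

{\bf Step 4. Absorbing the fluctuations.} We now show that $\E(|X|-u^TX)$ is only a small fraction of $\omega$. Put $D_i=\kappa\min\{|z_i|,\rho|b_i|\}$. By \eqref{eq bias} and the definition of $a_i$,
\begin{equation}\label{eq errors}
\kappa|g_i-\sigma(z_i)|\leq D_i,\qquad\kappa|a_i-\sigma(z_i)|\leq D_i.
\end{equation}
Since $\|\kappa z_i\|_{L^4}\leq C$, we have $\|D_i\|_{L^4}\leq C\rho\beta_i$. In particular $|1-\lambda_i|\leq C\rho\beta_i$, so the neurons with $\lambda_i<1/2$ have total mass at most $C\rho^2\eta$. Therefore
\begin{equation}\label{eq alignment}
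\xi:=\sum_ip_i|u_i-u|^2\leq2\zeta+C\rho^2\eta\leq C\rho^2\omega.
\end{equation}
Define
\[
D=\sum_ip_iD_i+\kappa\sum_{i:\,u^Tu_i<0}p_i|z_i|.
\]
By \eqref{eq errors}, $K\leq2D$ and $u^TX\geq-D$. The neurons in the second sum have total mass at most $\min\{1,\xi/2\}$. Minkowski's inequality gives
\begin{equation}\label{eq fourth}
\|D\|_{L^4}\leq C\rho\sqrt\eta+C\sqrt\xi\leq C\rho\sqrt\omega.
\end{equation}

Let $X^\perp=X-(u^TX)u$. We claim that, for every $\nu$,
\begin{equation}\label{eq pointwise}
|X|-u^TX\leq3|X^\perp|^2+CD^4.
\end{equation}
If $D\leq1/8$, then $|X|\geq\gamma-K\geq1/2$ by \eqref{eq ray cost}. So $|X|+u^TX\geq3/8$, and the left side equals $|X^\perp|^2/(|X|+u^TX)$. If $D>1/8$, the left side is at most
\[
|X^\perp|+2D\leq|X^\perp|^2+1+2D\leq|X^\perp|^2+CD^4.
\]
This proves \eqref{eq pointwise}.

By the choice of $u$, the function $X^\perp$ has mean zero. Hence \eqref{eq variance}, \eqref{eq spread} and \eqref{eq alignment} give $\E|X^\perp|^2\leq C\rho^2d^{-1/3}\omega$. By \eqref{eq fourth} and \eqref{eq preliminary}, $\E D^4\leq C\rho^4\omega^2\leq C\rho^4d^{-1/6}\omega$. Adding \eqref{eq gain} and the average of \eqref{eq pointwise}, we find
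\[
\gamma\leq\E(|X|+K)\leq1-\big(c-C\rho^4d^{-1/6}\big)\,\omega\leq1-\frac c2\,\omega
\]
if $d\geq C_0\rho^{24}$ and $C_0$ is large enough. Thus $\gamma\leq1$ and $\omega\leq C\delta$.

{\bf Step 5. Stability.} Since $\rho\leq d$, we now have $\eta+\xi\leq C_d\delta$. Let $H(x)=\sum_ip_i\sigma(w_i^Tx)$. By \eqref{eq bias} and the bound $\min\{|x|,|b_i|\}\leq(1+|x|)\beta_i$,
\begin{equation}\label{eq rank one}
|h(x)-h(0)-H(x)u|\leq\big(\sqrt\eta+\sqrt\xi\big)(1+|x|)\leq C_d\sqrt\delta\,(1+|x|).
\end{equation}
By \eqref{eq ray cost}, \eqref{eq errors} and $D_i\leq\kappa\rho\beta_i$, every $\nu$ satisfies
\[
1-\delta\leq|X|+K\leq\kappa H(\nu)+3\sum_ip_iD_i\leq\kappa H(\nu)+C_d\sqrt\delta.
\]
So for some $\tau\leq C_d\sqrt\delta$, the function $\kappa H-1+\tau$ is non-negative on the sphere. It is $\kappa$-Lipschitz and has mean $\tau$. If its maximum is $t$, then it is at least $t/2$ on a cap of radius $t/(2\kappa)$, which gives $t^d\leq C_d\tau$. Hence $|\kappa H(x)-|x||\leq C_d\delta^{1/(2d)}|x|$. Together with \eqref{eq rank one}, this proves the lemma.
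\end{proof}

\section{Brief proofs of known results}\label{appendix known}

\begin{proof}[Proof of Proposition \ref{proposition basic}]
{\bf First claim.} The Lipschitz bound follows by induction over the layers. The inequality $P\leq N$ holds because the operator norm of $|W|$ is at most $\|W\|_F$, and the vector $(|w_i|)_i$ has length $\|W^1\|_F$. If $t_l>0$ and $\prod_lt_l=1$, replacing $W^l$ by $t_lW^l$ and $b^l$ by $t_1\cdots t_lb^l$ changes neither $f_\Theta$ nor $N$. Minimizing $\WD$ over these rescalings gives the stated relation, by the inequality of arithmetic and geometric means.

{\bf Second claim.} Placing two networks side by side adds their outputs and their path norms. If $v_i$ are the columns of $W^2$, then $\sum_i|v_i||w_i|\leq\|W^2\|_F\|W^1\|_F$. Equality holds after removing constant or unused neurons and rescaling the others so that $|v_i|=|w_i|$. This proves $N_1=P_1$, and it also justifies \eqref{eq normal form} and \eqref{eq replace}. Integrals are approximated by finite sums. Finally, $|x|=\kappa_d\,\E\,\sigma(\nu^Tx)$ and $t=\lim_n\big(\sigma(t+n)-n\big)$.

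{\bf Third claim.} In a composition, the last matrix $a^T$ of the inner network and the first matrix $w$ of the outer one merge into $wa^T$. Its Frobenius norm is the product of the two lengths, and its entrywise absolute value factors in the same way. So both $N$ and $P$ multiply. Composition with the identity gives monotonicity in $L$.

{\bf Fourth claim.} Compactness follows from the Lipschitz bound and the Arzel\`a--Ascoli theorem. On sets of bounded cost, pointwise and locally uniform convergence agree, so a diagonal argument gives lower semi-continuity.
\end{proof}

\end{document}
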